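# How Much Does Uniform Discrete Diffusion Lose Without Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2026) showed that the optimal predictor of a uniform diffusion model (UDM) on a finite training set is nearly insensitive to time, provided that the sequences are well separated and the noise is not too high. We determine the cost of removing the time input with neither restriction. For $N\ge K$ sequences of length $L$ over $K$ tokens, the best time-agnostic predictor loses at most a constant times
$$\frac{\log N}{\log(2+K\log N/L)}$$
nats of NELBO per sequence. This is optimal for $K^C\le N\le K^L$, where $C$ is an absolute constant. For arbitrary distributions of entropy at most $\theta L\log K$, with $\theta\ge K^{-1/2}$, the worst-case loss is of order $\theta\log(2/\theta)$ per token. We also remove the factor $L^2$ from the Fisher sensitivity bound of Hong et al. and give a version for every training set.

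## 1 Introduction

A UDM corrupts a sequence by replacing tokens with random ones. Its predictor cannot see which tokens were replaced, so the diffusion time carries useful information. Even so, language UDMs trained without a time input perform well.

Hong et al. (2026) explain this through finite data. Their main result, Theorem 2, bounds the Fisher time sensitivity of the empirical oracle when one training sequence matches the corrupted input by a clear margin. The bound needs separation, weakens near the high-noise endpoint, and does not cover the population distribution. The endpoint matters: the oracle pays almost nothing while it can identify the source sequence, so its loss accumulates where the guarantee stops.

We therefore study the whole trajectory:

> *By how much can the optimal NELBO increase when the predictor is not given the time?*

**First, we bound the cost at the population level.** Freezing the oracle's time input, then truncating and smoothing its output, gives a guarantee for every distribution. At a fixed entropy per token, the worst-case cost per token is of order $\log\log K/\log K$ (Theorems 1 and 2).

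**Second, we bound Fisher sensitivity without separation.** One inequality replaces $L^2$ in the earlier bound by roughly the squared margin. It also shows that the average sensitivity of any training set decays almost as $1/L$ (Theorem 3).

**Finally, we find the worst-case cost for finite data up to absolute constants.** This is our main result (Theorem 4). The upper bound allows duplicates and near-duplicates. The lower bound can be attained by well-separated sequences.

## 2 Background

We use the setting of Hong et al. (2026). Appendix A discusses related work, and Appendix B contains the proofs.

**Notation.** Tokens lie in $[K]$, with $K\ge2$. Logarithms are natural, $H$ is entropy, and $c,C>0$ are absolute constants that may change between lines. We index the noise level by $\alpha=1-t$ and set
$$\rho_\alpha=\frac{K\alpha}{t},\qquad \eta_\alpha=\log(1+\rho_\alpha),\qquad \gamma_\alpha=\frac{\rho_\alpha}{1+\rho_\alpha}.$$
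We drop the subscript when it is clear. Let $M(x,z)$ count the positions where $x$ and $z$ agree, and let $M^i(x,z)$ count those other than $i$. Sums over $z\sim z'$ run over ordered pairs differing in exactly one position.

**Uniform diffusion models.** Each token of $X\sim p$ is copied with probability $\alpha$ and otherwise redrawn uniformly. The result $Z$ has conditional law $q_\alpha(z\mid x)=(t/K)^Le^{\eta M(x,z)}$ and marginal law $p_\alpha$.

A predictor $f$ returns a probability vector $f^i(z,t)$ at each position. If $z'$ differs from $z$ only at position $i$, its plug-in score is
$$s^f_\alpha(z,z')=\frac{1+\rho f^i_{z'^i}(z,t)}{1+\rho f^i_{z^i}(z,t)}.$$
With $D(s,s')=s\log(s/s')-s+s'$, the negative evidence lower bound (NELBO) of Schiff et al. (2025) is
$$\mathcal L_f(x)=\int_0^1\frac{d\alpha}{K\alpha}\sum_{z\sim z'}q_\alpha(z\mid x)\,D\!\left(\frac{q_\alpha(z'\mid x)}{q_\alpha(z\mid x)},s^f_\alpha(z,z')\right).$$
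Its excess over the entropy is (Casado Noguerales et al., 2026, Theorem 1)
$$\mathcal E(p,f):=\mathbb E_p\mathcal L_f(X)-H(p)=\int_0^1\frac{d\alpha}{K\alpha}\sum_{z\sim z'}p_\alpha(z)\,D\!\left(\frac{p_\alpha(z')}{p_\alpha(z)},s^f_\alpha(z,z')\right).\tag{1}$$
The excess vanishes at the leave-one-out oracle $x_\star^i(z,t)$, the law of $X^i$ given $Z^{-i}=z^{-i}$ at time $t$ (Gourevitch et al., 2026).

**Time-agnostic predictors.** A predictor is *time-agnostic* if $f^i(z,t)$ does not depend on $t$. It may depend on all of $z$, and the factor $\rho$ in the score still uses the true time. The cost of removing time is
$$\operatorname{Gap}(p)=\inf_{f\text{ time-agnostic}}\mathcal E(p,f).$$

## 3 The Cost of Removing Time at the Population Optimum

We begin with an arbitrary distribution, for which no separation is available.

### 3.1 Freezing the Time Input

Fix $\epsilon\in[1/K,1/2]$ and evaluate the oracle at the constant time $1/(1+\epsilon)$. Move the mass of all entries below $1/(2K\epsilon)$ to a most likely token. Then mix in the uniform distribution with weight $\epsilon$. Call the resulting predictor $f_\epsilon$.

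**Theorem 1 (Frozen-time predictor).** *For every $p$ and every $x$ in its support, with $h=\log(1/p(x))$,*
$$\mathcal L_{f_\epsilon}(x)\le h+C\left(L\epsilon+\frac{h}{\log(1+K\epsilon)}\right)\log\frac1\epsilon.$$

Taking $\epsilon=1/2$ shows that $\operatorname{Gap}(p)\le CL$ for every $p$.

### 3.2 Noisy Data Can Imitate a Later Time

Noise already present in the data can look exactly like diffusion noise. A time-agnostic predictor then cannot tell how much of it to remove. This obstruction matches Theorem 1.

**Theorem 2 (Sharp population cost).** *For $K^{-1/2}\le\theta\le1$ and $L\ge C$,*
$$cL\theta\log\frac2\theta\le\sup_{H(p)\le\theta L\log K}\operatorname{Gap}(p)\le CL\theta\log\frac2\theta.$$

> **Population-level takeaway.** At a fixed entropy per token, the cost per token vanishes as the vocabulary grows. Longer sequences alone do not make it vanish in the worst case.

## 4 The Finite-Data Oracle Without Separation

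Let $\hat p_N$ be the empirical distribution of $N\ge2$ sequences, with repetitions allowed. We first consider sensitivity at one time and then the cost over all times.

### 4.1 Posterior Uncertainty Controls Time Sensitivity

The Fisher sensitivity is $\mathcal I_t^i(z)=\sum_k(\partial_tx^i_{\star,k})^2/x^i_{\star,k}$, summed over the positive entries. Hong et al. call $z$ *$\Delta$-separable* at $i$ with respect to a training sequence $x$ if $M^i(x,z)-M^i(x',z)\ge\Delta\ge1$ for every training sequence with $x'^i\ne x^i$. For such $z$, their Theorem 2 reads
$$\mathcal I_t^i(z)\le NL^2\dot\eta^2e^{-\eta\Delta},\qquad\dot\eta=\frac{d\eta}{dt}.$$

**Theorem 3 (Fisher sensitivity of any training set).** *Let $\psi(r)=r(2+\log(N/r))^2$ and $0<t<1$.*

*(a) For every $z$ and $i$,*
$$\mathcal I_t^i(z)\le(\dot\eta/\eta)^2\,\psi\big(1-\max_kx^i_{\star,k}(z,t)\big).$$

*(b) If $z$ is $\Delta$-separable at $i$, then $\mathcal I_t^i(z)\le N(\Delta+2/\eta)^2\dot\eta^2e^{-\eta\Delta}$.*

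*(c) If $Z$ is a random training sequence corrupted to time $t$, then*
$$\frac1L\sum_i\mathbb E\,\mathcal I_t^i(Z)\le(\dot\eta/\eta)^2\,\psi\!\left(\min\left\{1,\frac{2e\log N}{L\alpha\tanh(\eta/4)}\right\}\right).$$

For the OpenWebText parameters of Hong et al. ($K=50{,}258$, $L=1024$, $\Delta=6$, $t\le0.933$), part (b) gains a factor above $2\times10^4$. On any fixed compact interval of times in $(0,1)$, part (c) is
$$O\!\left(\frac{\log N\,\log^2(NL)}{L\log^2K}\right).$$

### 4.2 Accidental Matches Determine the Cost

Sensitivity bounds at fixed times do not give one predictor that works on the whole trajectory. Our main theorem does.

**Theorem 4 (Sharp finite-data cost).** *Let $K\le N\le K^L$ and*
$$n=\frac{\log N}{\log(2+K\log N/L)}.$$

*(a) Every training set of size $N$ satisfies $\operatorname{Gap}(\hat p_N)\le Cn$.*

*(b) If $N\ge K^C$, some training set of size $N$ satisfies $\operatorname{Gap}(\hat p_N)\ge cn$. If also $\log N\le L/64$, its sequences can be chosen at pairwise Hamming distance at least $L/4$.*

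When $K\log N\ge L$, pure noise agrees with its nearest training sequence in $O(n)$ positions on average. The proof charges the cost to these accidental matches. The cost is then an $O(1/\log(2+K\log N/L))$ fraction of the oracle NELBO, which is $\log N$ for distinct sequences. When $L\ge K\log N$, the worst-case cost levels off at order $\log N$.

For OpenWebText, $N=8.7\times10^6$ gives $n\approx2.4$. Our constants are not optimized, so this indicates the scale and is not a numerical guarantee. Theorem 2 shows that $\log N$ cannot be replaced by the entropy in Theorem 4.

> **Finite-data takeaway.** For given $N\ge K$, removing time costs $O(\log N)$ nats per sequence at every length. Hamming separation is not needed, and separation of $L/4$ does not improve the worst-case rate.

## 5 Conclusion

We determined the order of the worst-case cost of removing time, for finite training sets and for distributions with $\theta\ge K^{-1/2}$. The results concern unrestricted predictors in the plug-in parameterization and do not address what a trained network attains. The optimal constants and the population rate for smaller $\theta$ remain open.

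## References

- R. Casado Noguerales, B. Schölkopf, T. Hofmann, A. Raoufi. What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381, 2026.
- S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- G. Gemelos, S. Sigurjonsson, T. Weissman. Universal minimax discrete denoising under channel uncertainty. arXiv:cs/0504060, 2005.
- S. Gourevitch et al. Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation. arXiv:2605.22765, 2026.
- C. Hong, C.-H. Lai, S. Hayakawa, Y. Takida, J. C. Ye, Y. Mitsufuji. Does uniform discrete diffusion need time? arXiv:2609.30977, 2026.
- M. Jeon, S. Shin, D. Jeon, A. No. Information-theoretic discrete diffusion. arXiv:2510.24088, 2025.
- Z. Kadkhodaie, A.-A. Pooladian, S. Chewi, E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.
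- D. Reeb, M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inf. Theory*, 2015.
- Y. Schiff et al. Simple guidance mechanisms for discrete diffusion models. *ICLR*, 2025.
- Q. Sun, Z. Jiang, H. Zhao, K. He. Is noise conditioning necessary for denoising generative models? *ICML*, 2025.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- K. Zheng et al. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. *ICLR*, 2025.

## A Related Work

**Time-agnostic discrete diffusion.** The optimal masked predictor does not depend on time (Zheng et al., 2025). For uniform corruption, the closest work is Hong et al. (2026). We use their variance formula for the Fisher sensitivity. Our estimate of that variance is related to the $\log^2N$ bound on the variance of surprisal (Reeb and Wolf, 2015).

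**Time-agnostic continuous diffusion.** Sun et al. (2025) and Kadkhodaie et al. (2026) explain blind Gaussian denoising through concentration of the noise-level posterior. Step 1 of our proof of Theorem 4(a) adapts this idea to the uniform channel.

**Information identities.** Jeon et al. (2025) and Casado Noguerales et al. (2026) relate the oracle loss to the derivative of mutual information. Lemma 2 differentiates the log loss of a fixed posterior instead, in the spirit of mismatched estimation (Verdú, 2010).

**Channel uncertainty and random codes.** Gemelos et al. (2005) observed that different source–channel pairs can have the same output law and require different denoisers. Our lower bounds quantify this for the NELBO. Soft covering (Wyner, 1975; Cuff, 2013) carries the obstruction over to finite data. Chen and Wang (2026) also study random codes under uniform diffusion, in connection with parallel sampling.

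## B Omitted Proofs

We write $\mathbb E_\alpha$ for expectation at a fixed noise level. Bars and stars carry over among $\alpha,t,\rho,\gamma$. For example, $\bar t=K/(K+\bar\rho)$.

### B.1 Two Lemmas

For a token $k$ and a probability vector $m$, let $o_y=\mathbf 1\{y=k\}$ and define
$$\Lambda_\rho(k,m)=\Big(1-\frac1K\Big)\log\frac{1+\rho}{1+\rho m_k}+\frac1K\sum_{y\ne k}\log(1+\rho m_y),$$
$$\ell_\rho(k,m)=\Lambda_\rho(k,m)+\frac1t\sum_y\frac{o_y-m_y}{1+\rho m_y},$$
$$g_\rho=\sum_y\frac{|o_y-m_y|}{1+\rho m_y},\qquad v_\rho=\sum_y\frac{m_y(1-m_y)}{1+\rho m_y}.$$
Both terms of $\Lambda_\rho$ are nonnegative and nondecreasing in $\rho$.

**Lemma 1 (One-position loss).**

*(a) If $f^i$ does not depend on $z^i$, then $\mathcal L_f(x)=\int_0^1\sum_i\mathbb E_\alpha[\ell_\rho(x^i,f^i)\mid X=x]\,d\alpha$. Also $\ell_\rho\ge0$.*

*(b) For all $\rho,\bar\rho>0$,*
$$\ell_\rho-\ell_{\bar\rho}\le\Big(\frac\rho{\bar\rho}-1\Big)_+\frac{\bar\gamma}{\bar t}\,g_{\bar\rho},\qquad \ell_\rho-\ell_{\bar\rho}\le3\log_+\frac\rho{\bar\rho}+\frac1{Km_k}.$$

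*(c) If $k\sim m$, then $\mathbb Eg_\rho=2v_\rho$ and $\mathbb E\ell_\rho=\mathbb E\Lambda_\rho\ge\gamma v_\rho/t$.*

*Proof.* (a) Put $\pi_y=t(1+\rho o_y)/K$ and $\hat\pi_y=t(1+\rho m_y)/K$. Averaging the NELBO integrand over $Z^i\sim\pi$ gives
$$\frac1{K\alpha}\sum_{j,y}\pi_jD\Big(\frac{\pi_y}{\pi_j},\frac{\hat\pi_y}{\hat\pi_j}\Big)=\sum_y\Big(o_y-\frac1K\Big)\log\frac{\pi_y}{\hat\pi_y}+\frac1{K\alpha}\sum_y\Big(\frac{\pi_y}{\hat\pi_y}-1\Big)=\ell_\rho.$$

(b) Since $1/t=1+\rho/K$, differentiation yields
$$\partial_\rho\ell_\rho=\Big(1+\frac\rho K\Big)\Sigma,\qquad\Sigma=\sum_y\frac{(o_y-m_y)^2}{(1+\rho o_y)(1+\rho m_y)^2}\ge0.$$
Termwise, $\Sigma\le g_\rho/(1+\rho)$. Both $g_\rho$ and $(1+\rho/K)/(1+\rho)$ are nonincreasing, which gives the first inequality. For the second, integrate the bounds $\Sigma\le2/\rho$ and $\rho\Sigma/K\le K^{-1}(1+\rho m_k)^{-2}+1/\rho$.

(c) The equalities follow from $\mathbb Eo_y=m_y$. Direct calculation gives $\mathbb E\Sigma=v_\rho/(1+\rho)$. Thus $\mathbb E\ell_\rho$ is concave and vanishes at $\rho=0$, so it is at least $\rho\,\partial_\rho\mathbb E\ell_\rho=\gamma v_\rho/t$. ∎

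Next let $\omega$ be a point mass in $(0,1)$, or the uniform law on $[a,1]$ with $0<a<1$. Under $\mathbb P_\omega$, draw $\alpha\sim\omega$ independently of $X\sim p$ and corrupt $X$ at that level. Define
$$m^i_y=\mathbb P_\omega(X^i=y\mid Z^{-i}),\quad\frac1{\bar\rho^i}=\mathbb E_\omega\Big[\frac1\rho\Bigm|Z^{-i}\Big],\quad\frac1{\hat\rho^i}=\mathbb E_\omega\Big[\frac1\rho\Bigm|X,Z^{-i}\Big].$$
These are fixed functions, which we may evaluate on samples from any noise level. Also define
$$\nu(x\mid z)\propto p(x)\int q_\beta(z\mid x)\frac{\omega(d\beta)}\beta,\qquad\phi_x(\alpha)=\mathbb E_\alpha[-\log\nu(x\mid Z)\mid X=x]\ge0.$$

**Lemma 2 (Potential identity).** *For $x$ in the support of $p$,*
$$-\phi_x'(\alpha)=\sum_i\mathbb E_\alpha\Big[\Lambda_{\bar\rho^i}(x^i,m^i)+\Big(1-\frac1K\Big)\log\frac{1+\hat\rho^i}{1+\bar\rho^i}\Bigm|X=x\Big].$$

*Proof.* The one-token kernel satisfies $q_\beta(y\mid k)/\beta=\mathbf 1\{y=k\}+1/\rho_\beta$. Hence
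$$\nu(x\mid z^{-i},z^i=y)=\mathbb P_\omega(x\mid z^{-i})\,\frac{\mathbf 1\{y=x^i\}+1/\hat\rho^i}{m^i_y+1/\bar\rho^i}.\tag{2}$$
Differentiating the product kernel gives
$$-\phi'_x=\sum_i\mathbb E_\alpha\Big[\sum_y\Big(\mathbf 1\{y=x^i\}-\frac1K\Big)\log\nu(x\mid Z^{-i},y)\Bigm|X=x\Big].$$
Insert (2). Factors that do not depend on $y$ drop out, because the coefficients sum to zero. ∎

### B.2 Proof of Theorem 1

Condition on $X=x$. Set $\rho_0=K\epsilon\ge1$, $\eta_0=\log(1+\rho_0)$ and $R=L\epsilon+h/\eta_0$. Take $\omega$ to be the point mass at the level where $\rho=\rho_0$. Then $m^i$ is the frozen oracle and $\hat\rho^i=\bar\rho^i=\rho_0$.

**The frozen loss.** At $\alpha=0$ the input is uniform. Jensen's inequality gives
$$\phi_x(0)\le h+\log\mathbb E_0\sum_{x'}p(x')e^{\eta_0M(x',Z)}\le h+L\epsilon.$$
By Lemma 2,
$$\int_0^1\sum_i\mathbb E_\alpha\Lambda_{\rho_0}(x^i,m^i)\,d\alpha\le h+L\epsilon.\tag{3}$$

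**Poorly predicted positions.** Let $u^i=(1-m^i_{x^i})/(1+\rho_0m^i_{x^i})\in[0,1]$. We claim that
$$\int_0^1\sum_i\mathbb E_\alpha u^i\,d\alpha\le CR,\qquad\alpha\sum_i\mathbb E_\alpha u^i\le2R\quad\text{for each }\alpha.\tag{4}$$
The first bound follows from (3), since $\Lambda_{\rho_0}\ge\frac12\log(1+\rho_0u^i)\ge\frac12\eta_0u^i$.

For the second, draw $X'\sim\nu(\cdot\mid Z)$. Given $Z$, the mean of $e^{\eta_0(M(x,Z)-M(X',Z))}$ is at most $e^h$. Therefore $\mathbb E[M(x,Z)-M(X',Z)]\le h/\eta_0$. By (2),
$$\mathbb P(Z^i=x^i\ne X'^i)\ge\alpha\,\mathbb E_\alpha u^i,\qquad\mathbb P(Z^i=X'^i\ne x^i)\le\frac{1+\rho_0}K\le2\epsilon.$$
Summing the difference over $i$ proves the claim.

**The actual loss.** Fix $i$ and write $k=x^i$, $m=m^i$, $u=u^i$ and $f=f_\epsilon^i$. Then
$$\ell_\rho(k,f)\le\Big(1-\frac1K\Big)\log\frac1{f_k}+\frac1{t+K\alpha f_k}+\frac1K\sum_y\log(1+\rho f_y).$$
The truncated vector has at most $2\rho_0$ nonzero entries. By concavity, the last term is at most
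$$2\epsilon\log\Big(1+\frac\alpha{2\epsilon t}\Big)+\log\Big(1+\frac{\epsilon\alpha}t\Big).$$
Its integral is $O(\epsilon\log(1/\epsilon))$, because $\int_0^1\log(1+s\alpha/t)\,d\alpha=s\log s/(s-1)$.

Suppose $m_k\ge1/(2\rho_0)$. Then $f_k\ge(1-\epsilon)m_k$, $u\le2/3$, and $1/m_k=(1+\rho_0u)/(1-u)$. The first two terms total at most
$$\Lambda_{\rho_0}(k,m)+2\epsilon+2u+\frac1{t+\alpha/(4\epsilon)}.$$
The final fraction also integrates to $O(\epsilon\log(1/\epsilon))$.

Suppose instead $m_k<1/(2\rho_0)$. Then $u\ge1/3$ and $1/f_k\le\rho_0/\epsilon^2\le\frac{3}{2\epsilon^2}(1+\rho_0u)$. The first two terms total at most
$$\Lambda_{\rho_0}(k,m)+3u\Big(3\log\frac1\epsilon+\frac1{t+\alpha\epsilon}\Big).$$

Sum over $i$ and integrate, using (3) and (4). For $u/(t+\alpha\epsilon)$, use the first bound of (4) on $\alpha\le1/2$ and the second on $\alpha>1/2$. The total is at most $h+CR\log(1/\epsilon)$. ∎

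### B.3 Proof of Theorem 2

For the upper bound, take $\epsilon=\min\{\theta,1/2\}$ in Theorem 1 and use $\log(1+K\epsilon)\ge\frac12\log K$.

**Tools for the lower bounds.** Let $Q_\beta$ be the law of the all-ones sequence corrupted to level $\beta$. Corrupting $Q_{1/j}$ to level $j\beta$ gives $Q_\beta$.

Call $(z,z')$ a *restoring pair* if $z'$ replaces a token $z^i=y\ne1$ by $1$. For such a pair and a time-agnostic predictor, abbreviating $f^i(z)$ to $f$,
$$\frac{Q_\beta(z')}{Q_\beta(z)}=1+\rho_\beta,\qquad s^f_\alpha(z,z')=1+\frac{f_1-f_y}{1/\rho_\alpha+f_y}.\tag{5}$$
We also use $D(s,s')\ge(\sqrt s-\sqrt{s'})^2$. Finally, the entropy bound for a mixture gives
$$\mathcal E(wp'+(1-w)p'',f)\ge w\mathcal E(p',f)+(1-w)\mathcal E(p'',f)-w\log(e/w).\tag{6}$$

**The construction.** Take $w=\theta/2$ and $p=(1-w)Q_1+wQ_{1/2}$. For $L\ge3$,
$$H(p)\le wL\log K+w\log(e/w)\le\theta L\log K.$$
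Let $2\beta=1-\tau$ with $0<\tau\le1/128$. Then $\rho_\beta\in[K/3,K]$ and $s:=1+\rho_\beta\le2K$. Fix a restoring pair.

If $s^f_\beta-1\le(1-\tau)\rho_\beta$, then $D(s,s^f_\beta)\ge K\tau^2/72$.

Otherwise $f_1-f_y>(1-\tau)(1+\rho_\beta f_y)$, so $f_1-f_y\ge1/2$ and $f_y\le6\tau/K$. Since $1/\rho_{2\beta}\le2\tau/K$, we get $s^f_{2\beta}\ge K/(16\tau)\ge4s$. Hence $D(s,s^f_{2\beta})\ge K/(64\tau)$.

Under $Q_\beta$, the expected number of restoring pairs starting at $z$ is at least $L/4$. Apply (1) to $Q_1$ with $\alpha=\beta$ and to $Q_{1/2}$ with $\alpha=2\beta$. By (6),
$$\mathcal E(p,f)\ge cL\int_0^{1/128}\min\Big\{\tau^2,\frac w\tau\Big\}d\tau-w\log\frac ew\ge(c'L-1)\,w\log\frac ew.$$
This proves the lower bound for $L\ge C$. ∎

### B.4 Proof of Theorem 3

The function $\psi$ is increasing and concave on $[0,N]$.

**(a)** Condition on $Z^{-i}=z^{-i}$. Let $M_*$ be the largest value of $M^i$ on the training set, and put $Y=\eta(M_*-M^i)\ge0$. Each training example has unnormalized posterior weight $e^{-Y}$. Differentiating these weights gives the formula of Hong et al.,
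$$\mathcal I_t^i=(\dot\eta/\eta)^2\operatorname{Var}(h_{X^i}),\qquad h_k=\mathbb E[Y\mid X^i=k].$$

Let $k_0$ be a most likely token, and let $r=\mathbb P(X^i\ne k_0)$. A nearest example has weight one, so the examples with token $k_0$ have total weight at least one. Thus $\mathbb E[e^Y\mid X^i=k_0]\le N$, and $h_{k_0}\le\log N$.

Set $Y'=\max\{Y,\log N\}$. Then $|h_k-h_{k_0}|\le\mathbb E[Y'\mid X^i=k]$. Also $\mathbb P(Y'\ge s)\le Ne^{-s}$ for all $s$. Consequently,
$$\operatorname{Var}(h_{X^i})\le\mathbb E[Y'^2;X^i\ne k_0]\le\int_0^r\log^2(N/u)\,du\le\psi(r).$$

**(b)** Separation gives $r\le Ne^{-\eta\Delta}$. Insert this in (a).

**(c)** Let $\Gamma_t=\sum_i\mathbb E[1-\|x^i_\star(Z,t)\|_2^2]$. This bounds the sum of the expected values of $r$. It is nondecreasing in $t$, by Jensen's inequality and the Markov property.

For $k\ne k'$, the Bhattacharyya coefficient of the channel is
$$\chi=\sum_y\sqrt{q_\alpha(y\mid k)q_\alpha(y\mid k')}=1-\alpha\tanh(\eta/4).$$
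It increases from $0$ to $1$ with $t$. Let $X'$ be a conditionally independent copy of $X$ given $Z$, and let $d$ be Hamming distance. Then
$$\mathbb P(X=x,X'=x')\le\sum_z\sqrt{\mathbb P(x,z)\mathbb P(x',z)}=\sqrt{\hat p_N(x)\hat p_N(x')}\,\chi^{d(x,x')}.$$
So $\mathbb E\chi^{-d}\le N$, and $\mathbb Ed\le\log N/\log(1/\chi)$.

Write $\mu=x_\star^i$, and let $\pi$ be the law of $Z^i$ given $Z^{-i}$. For $k\ne k'$, Cauchy–Schwarz gives
$$\mathbb P(X^i=k,X'^i=k'\mid Z^{-i})=\mu_k\mu_{k'}\sum_y\frac{q_\alpha(y\mid k)q_\alpha(y\mid k')}{\pi_y}\ge\mu_k\mu_{k'}\chi^2.$$
Hence $\Gamma_t\le\log N/(\chi^2\log(1/\chi))$. If $\chi<e^{-1/2}$, apply this at the later time where $\chi=e^{-1/2}$. In both cases $\Gamma_t\le2e\log N/(1-\chi)$. Concavity of $\psi$ finishes the proof. ∎

### B.5 Proof of Theorem 4(a)

Let $p=\hat p_N$ and $\xi=K\log N/L\le K\log K$. Since $2+K\log K\le K^2$, we have $n\ge1/2$.

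Put $\epsilon=Bn/L$, where the constant $B\ge4$ is chosen in Step 1. Later constants may depend on $B$. We may assume $\sqrt\epsilon\le a_0$, where the constant $a_0\le1/4$ is chosen in Step 2. Otherwise Theorem 1 already gives $\operatorname{Gap}(p)\le CL\le C'n$.

Define $a$ by $a\gamma_a=\epsilon$. Since $a\le\gamma_a\le1$, we have $\epsilon\le a\le\sqrt\epsilon$. Take $\omega$ uniform on $[a,1]$. **The predictor is $m^i$ from Appendix B.1.** Write $\phi=\mathbb E_p\phi_X$.

For $\alpha\ge a$, we have $\rho\ge Kn/L=\xi/\log(2+\xi)$. Therefore $\eta/\gamma\ge\max\{1,\eta\}\ge c\log(2+\xi)$, that is,
$$\frac\gamma\eta\log N\le C_0n\qquad(\alpha\ge a),\tag{7}$$
with $C_0$ independent of $B$. We distinguish two regimes.

- *Sparse:* $\rho_a\ge1$. Then $\gamma\ge1/2$ on $[a,1]$ and $1/K\le2a\le4\epsilon$.
- *Dense:* $\rho_a<1$. Then $\eta_a/\gamma_a\le2$, so $H(p)\le\log N\le2C_0n$.

**Step 1: Locating the noise level.** Fix $i$ and suppress it where possible. Let $M_*$ be the maximum of $M^i(x,Z)$ over the training set, and define
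$$L'=(L-1)(1-1/K)\ge L/4,\qquad\tilde\alpha=\frac{M_*-(L-1)/K}{L'}.$$
Let $\alpha_*$ be the projection of $\tilde\alpha$ onto $[a,1-\epsilon]$, and let $G=\{\tilde\alpha\le1-\epsilon\}$. Set $\delta=\sqrt{\epsilon/(2\alpha_*t_*)}\le1$ in the sparse regime and $\delta=1$ in the dense regime. All of these depend only on $Z^{-i}$. We show that
$$\bar\rho\ge e^{-2\delta}\rho_*\ \text{ always},\qquad\mathbb E_\omega[\max\{\rho,\rho_*\}\mid X,Z^{-i}]\le e^{2\delta}\rho_*\ \text{ on }G.\tag{8}$$

Use the coordinate $\lambda=\log\rho$, for which $d\alpha=\alpha t\,d\lambda$. Given $(X,Z^{-i})$, the log density of $\lambda$ has slope
$$\gamma\big(M^i-(L-1)(\alpha+t/K)\big)+1-2\alpha\le\gamma L'(\tilde\alpha-\alpha)+1.$$
Given only $Z^{-i}$, the count $M^i$ in the slope is replaced by its posterior mean at level $\alpha$. The posterior mean of $e^{\eta(M_*-M^i)}$ is at most $N$, so that of $M^i$ is at least $M_*-\log N/\eta$. By (7), this second slope is at least
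$$\gamma L'(\tilde\alpha-\alpha)-C_0n-1.$$

For $\alpha\ge a$ and $|\lambda-\lambda_*|\ge\delta$, we claim that $\gamma|\alpha-\alpha_*|\ge\epsilon/(4e\delta)$. Note that $|\partial_\lambda\log(\alpha t)|\le1$. In the sparse regime this gives $|\alpha-\alpha_*|\ge\delta\alpha_*t_*/e=\epsilon/(2e\delta)$, as required. In the dense regime, put $\beta=\min\{\alpha,\alpha_*\}\in[a,1-\epsilon]$. Then
$$\gamma|\alpha-\alpha_*|\ge\gamma_\beta\beta(1-\beta)/e\ge\epsilon/(4e),$$
as one checks separately for $\beta\le1/2$ and $\beta>1/2$.

Choose $B$ so that $B/(16e)\ge C_0+6$. If $\lambda\le\lambda_*-\delta$ lies in the support, then $\alpha_*>a$, so $\tilde\alpha\ge\alpha_*$ and the second slope is at least $2/\delta$. On $G$ we have $\tilde\alpha\le\alpha_*$, so the first slope is at most $-2/\delta$ for $\lambda\ge\lambda_*+\delta$.

Under the respective conditional laws, $(\lambda_*-\lambda)_+$ and $(\lambda-\lambda_*)_+$ are therefore stochastically dominated by $\delta$ plus an exponential variable of mean $\delta/2$. The exponential moment of this sum is $e^\delta/(1-\delta/2)\le e^{2\delta}$, which proves (8). Jensen's inequality then gives, on $G$,
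$$\bar\rho\le e^2\rho_*,\qquad\bar t\ge e^{-2}t_*,\qquad\mathbb E_\omega[t\mid X,Z^{-i}]\ge e^{-2}t_*.\tag{9}$$

We also have $\bar\rho\le4KL$ always. Indeed, given $(X,Z^{-i})$, the density of $t$ on $[0,1-a]$ is proportional to a product of $L-1$ factors, each equal to $t$ or $1-t+t/K$. Its ratio to $(1-a-t)^{L-1}$ is increasing, so its mean is at least $(1-a)/(L+1)$. Now use $1/\rho\ge t/K$.

**Step 2: Accidental matches.** Realize the corruption with an independent uniform string $W$, setting $Z^j=W^j$ at the positions that are not copied. Let $S$ count the copied positions, and let $A=\max_xM(x,W)$ over the training set. Then
$$S-1\le M_*\le S+A.\tag{10}$$
Bounding the maximum by a sum gives $\mathbb Ee^{\eta_aA}\le N(1+\rho_a/K)^L$. Since $\gamma_a\le\eta_a$, Jensen's inequality and (7) give
$$\log\mathbb Ee^{\gamma_aA}\le C_0n+\frac{L\rho_a}K\le Cn+\frac{\gamma_aL}K.\tag{11}$$
The last step uses $\rho_a-\gamma_a=\rho_a\gamma_a\le2K\epsilon$. In the sparse regime, (11) implies $\mathbb Ee^{A/2}\le e^{Cn}$, and hence $\mathbb EA^2\le Cn^2$.

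In either regime, fix $\alpha\le a$. Then $S$ is independent of $A$, and $\log\mathbb E_\alpha e^{\gamma_aS}\le2La\gamma_a=2Bn$. Also $L'\tilde\alpha\le S+A-L/K+1$ and $\gamma_aL'\ge n/a$. With (11), these give
$$\mathbb E_\alpha e^{n\tilde\alpha_+/a}\le e^{C_1n}.$$
Choose $a_0\le1/(4C_1)$. Then $\mathbb E_\alpha\tilde\alpha_+\le C_1a$, and
$$L\,\mathbb P_\alpha(\tilde\alpha>1/2)\le\frac{Bn}{a^2}e^{-n/(4a)}\le Ca.$$
If $\tilde\alpha\le1/2$, then (9) gives $\bar\rho\le CK\max\{a,\tilde\alpha\}$. Otherwise use $\bar\rho\le4KL$. We conclude that
$$\mathbb E_\alpha\bar\rho\le CKa\le C\rho_a\qquad(\alpha\le a).\tag{12}$$

**Step 3: The high-noise interval.** For $\alpha\le a$, we have $\rho\le\rho_a\le\min\{\bar\rho,\hat\rho\}$. The definition of $\ell$ gives $\ell_\rho\le\Lambda_\rho+\gamma/t\le\Lambda_{\bar\rho}+2\gamma_a$. By (12),
$$\mathbb E_\alpha\log\frac{1+\bar\rho}{1+\hat\rho}\le\frac{\mathbb E_\alpha\bar\rho}{1+\rho_a}\le C\gamma_a.$$
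Lemma 2 and $La\gamma_a=Bn$ now yield
$$0\le\int_0^a\sum_i\mathbb E_\alpha\ell_\rho(X^i,m^i)\,d\alpha\le\phi(0)-\phi(a)+Cn.\tag{13}$$

To bound $\phi(0)$, write
$$\phi(0)=H(p)+\mathbb E_0\log\int_a^1K^Lp_\beta(Z)\frac{d\beta}\beta-\mathbb E_0\log\int_a^1K^Lq_\beta(Z\mid X)\frac{d\beta}\beta.$$
For $\beta\le2a$,
$$-\mathbb E_0\log\big(K^Lq_\beta(Z\mid X)\big)=L\log\Big(1+\frac{\rho_\beta}K\Big)-\frac{L\eta_\beta}K\le\frac{L\rho_\beta\gamma_\beta}K\le Cn.$$
Restricting the last integral to $[a,2a]$ and applying Jensen's inequality, we see that it contributes at most $Cn$ to $\phi(0)$.

For the other integral, let $I_j=\int_a^1K^{L-1}p_\beta(Z^{-1})\beta^{-j}d\beta$, using the marginal with position $1$ removed. Averaging over the uniform token $Z^1$ bounds its contribution by $\mathbb E_0\log I_1$. Since $I_1/I_0=1+K/\bar\rho^1$ and $I_1^2\le I_0I_2$, we have $I_1\le I_2\bar\rho^1/K$. Now $\mathbb E_0I_2\le1/a$, so (12) gives
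$$\mathbb E_0\log I_1\le\log\mathbb E_0I_2+\log(\mathbb E_0\bar\rho^1/K)\le C.$$
Therefore
$$\phi(0)\le H(p)+Cn.\tag{14}$$
By (13), also $\phi(a)\le H(p)+Cn$.

**Step 4: The remaining interval.** Under $\mathbb P_\omega$, the conditional law of $X^i$ given $Z^{-i}$ is $m^i$. The function $s\mapsto\log(1+1/s)$ is convex, and $\mathbb E_\omega[1/\hat\rho\mid Z^{-i}]=1/\bar\rho$. So the logarithmic term in Lemma 2 has nonnegative mean under $\mathbb P_\omega$. Lemma 1(c) gives
$$(1-a)\sum_i\mathbb E_\omega\ell_{\bar\rho^i}(X^i,m^i)\le\phi(a).\tag{15}$$
Let $U^i=\ell_\rho(X^i,m^i)-\ell_{\bar\rho^i}(X^i,m^i)$. By (13)–(15), it remains to prove $\sum_i\mathbb E_\omega U^i\le Cn$.

*Outside $G$.* Here (8) gives $\bar\rho\ge cK/\epsilon$, so $\mathbb E_\omega[t\mid Z^{-i}]\le K/\bar\rho\le C\epsilon$. By Markov's inequality,
$$\mathbb P_\omega(G^c)\le2\,\mathbb P_\omega(t\le2C\epsilon)\le C'\epsilon.$$
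Lemma 1(b) gives $U^i\le3\log_+(C\epsilon/t)+1/(Km^i_{X^i})$ on $G^c$. The first term has mean $O(\epsilon)$. The second has mean at most one given $Z^{-i}$. These events contribute $O(L\epsilon)=O(n)$ in total.

*On $G$.* By (8), $\mathbb E_\omega[(\rho/\bar\rho-1)_+\mid X,Z^{-i}]\le e^{4\delta}-1\le C\delta$. Lemma 1(b) and (c) give
$$\mathbb E_\omega[U^i\mid Z^{-i}]\le C\delta\,\bar\gamma v_{\bar\rho}/\bar t.\tag{16}$$
In the dense regime, this is at most $C\,\mathbb E_\omega[\ell_{\bar\rho}\mid Z^{-i}]$. By (15), the total is at most $C\phi(a)\le C'n$.

In the sparse regime, draw $X'\sim\nu(\cdot\mid Z)$ and set $A^i=\mathbf 1\{X'^i=Z^i\ne X^i\}$. Each such position is a match between $X'$ and $W$, so $\sum_iA^i\le A$. By (2), (8) and (9), on $G$,
$$\mathbb E_\omega[A^i\mid Z^{-i}]\ge\frac{e^{-2}t_*}K\sum_y(1-m_y)\frac{\bar\rho m_y}{1+\bar\rho m_y}\ge e^{-4}\alpha_*v_{\bar\rho}.$$
Put $V(\alpha)=\sqrt\epsilon\,(\alpha(1-\alpha))^{-3/2}$. The total contribution of (16) is then at most
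$$C\,\mathbb E_\omega\big[A\max_iV(\alpha_*^i)\big].\tag{17}$$

By (10) and $1/K\le4\epsilon$, every $i$ satisfies $|\tilde\alpha^i-S/L|\le\zeta:=C(A/L+\epsilon)$. The variable $S$ is independent of $W$, and
$$\mathbb P_\omega(S=s)\le\frac1{(1-a)(L+1)}\le\frac2L.$$
Condition on $W$ and let $d=\min\{S,L-S\}/L$. The event $d\le2\zeta$ has probability $O(\zeta)$, and $V(\alpha_*^i)\le C/\epsilon$ always. If $d>2\zeta$, then $\min\{\alpha_*^i,t_*^i\}\ge d/2$, so $V(\alpha^i_*)\le C\sqrt\epsilon\,d^{-3/2}$. Hence
$$\mathbb E_\omega\big[\max_iV(\alpha_*^i)\mid W\big]\le C\frac\zeta\epsilon+C\sqrt{\frac\epsilon\zeta}\le C\Big(1+\frac An\Big).$$
Since $\mathbb EA^2\le Cn^2$, expression (17) is $O(n)$. ∎

### B.6 Proof of Theorem 4(b)

Keep $\xi=K\log N/L$. From $\xi\le K\log K$ and the monotonicity of $\xi/\log(2+\xi)$, we get $\log N/(2\log K)\le n\le L$. The hypothesis $N\ge K^C$ thus lets us assume that $n$ and $N$ exceed any fixed constant.

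Let $\kappa=10^{-3}$. Set $b=\kappa\sqrt\xi/K$ if $\xi\le1$, and $b=\kappa n/L$ otherwise. Using $\rho_{4b}\le8Kb$ and $\gamma_b\ge\frac12\min\{1,Kb\}$, we obtain in both cases
$$b\le\kappa,\qquad Lb\,\eta_{4b}\le\kappa\log N,\qquad Lb\,\gamma_b\ge cn.\tag{18}$$

**Two random codebooks.** Split $N=N_2+N_4$ as evenly as possible. For $j\in\{2,4\}$, draw $N_j$ independent sequences from the law $Q_{1/j}$ of Appendix B.3. Let $p^{(j)}$ be their empirical law, and write $P^j_\beta=p^{(j)}_{j\beta}$. Then $\mathbb EP^j_\beta=Q_\beta$. The training set consists of all $N$ sequences.

We apply the standard soft-covering argument. Let $\iota=\log(q_{jb}(Z\mid X)/Q_b(Z))$, where $X\sim Q_{1/j}$ is corrupted to level $jb$. The divergence of $q_\alpha(\cdot\mid k)$ from the uniform law is at most the symmetrized divergence $\alpha(1-1/K)\eta_\alpha$. Thus $\mathbb E\iota\le4\kappa\log N$ by (18). Also $\mathbb E\iota_-\le\mathbb Ee^{-\iota}=1$.

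The ratio $P_b^j(z)/Q_b(z)$ is the average of $e^\iota$ over the codebook. Split each summand according to whether $e^\iota\le\sqrt N$. Bound the large part by its mean and the small part by its variance. This gives
$$\mathbb E\|P^j_b-Q_b\|_1\le2\,\mathbb P\big(\iota>\tfrac12\log N\big)+\sqrt{\frac{\sqrt N}{N_j}}\le16\kappa+\frac4{\log N}+\frac{\sqrt3}{N^{1/4}}\le\frac1{32}.$$
With probability at least $1/2$, the two distances sum to at most $1/8$. By data processing, the same then holds for all $\beta\le b$.

Any two drawn sequences disagree independently at each position with probability at least $3/8$. By Hoeffding's inequality, some pair is closer than $L/4$ with probability at most $\binom N2e^{-L/32}$. This is below $1/2$ when $\log N\le L/64$. Fix codebooks with the covering property and, in that case, the separation property.

Let $\underline P_\beta=\min\{P^2_\beta,P^4_\beta,Q_\beta\}$ pointwise. For $\beta\le b$,
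$$\sum_z\underline P_\beta(z)\,\#\{i:z^i\ne1\}\ge\frac{3L}8-\frac L8=\frac L4.\tag{19}$$

**Both codebooks require nearly the same score.** Each of $P^j_\beta$ and $Q_\beta$ solves the forward equation
$$\beta\,\partial_\beta P(z)=\frac1K\sum_{z':z'\sim z}(P(z)-P(z')).$$
Write $s^j=P_\beta^j(z')/P_\beta^j(z)$ and $s^Q=Q_\beta(z')/Q_\beta(z)$. Differentiating, and using the symmetry of the sum in $z$ and $z'$, gives
$$-\beta\frac d{d\beta}\sum_z\sqrt{P^j_\beta(z)Q_\beta(z)}=\frac1{2K}\sum_{z\sim z'}\sqrt{P^j_\beta(z)Q_\beta(z)}\,\big(\sqrt{s^j}-\sqrt{s^Q}\big)^2.$$
The sum on the left lies in $[0,1]$. Integrate this identity and combine it with (1), using $D(s,s')\ge(\sqrt s-\sqrt{s'})^2$ and $(u+v)^2\le2u^2+2v^2$. For every predictor $f$,
$$\int_0^b\frac{d\beta}{K\beta}\sum_{z\sim z'}\underline P_\beta(z)\Big(\sqrt{s^Q}-\sqrt{s^f_{j\beta}}\Big)^2\le2\mathcal E(p^{(j)},f)+4.\tag{20}$$

**One prediction cannot serve both times.** Let $f$ be time-agnostic. Fix $\beta\le b$ and a restoring pair, and put $\sigma=1/\rho_{2\beta}$. Then $1/\rho_\beta\le7\sigma/3$ and $1/\rho_{4\beta}\le\sigma/2$.

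If $s^f_{2\beta}-1\ge\frac{14}{15}\rho_\beta$, then (5) and $f_1-f_y\le1$ force $f_y\le3\sigma/2$. It follows that
$$s^f_{4\beta}-1\ge\tfrac54(s^f_{2\beta}-1)\ge\tfrac76\rho_\beta.$$
So at least one of the two model scores differs from $s^Q=1+\rho_\beta$ by $\rho_\beta/15$ or more. Its squared term in (20) is at least $c\rho_\beta\gamma_\beta$.

Add (20) for $j=2,4$. By (19), $\rho_\beta\ge K\beta$, the concavity of $\gamma_\beta$ and (18),
$$2\mathcal E(p^{(2)},f)+2\mathcal E(p^{(4)},f)+8\ge cL\int_0^b\gamma_\beta\,d\beta\ge\frac c2Lb\gamma_b\ge c'n.$$
Each codebook has weight at least $1/3$ in $\hat p_N$. Thus (6) gives $\mathcal E(\hat p_N,f)\ge cn-C$, which is at least $cn/2$ for large $n$. ∎
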